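# ON PURE DYNAMIC PROGRAMS FOR THE *p*-COVERAGE PROBLEM ON THE REAL LINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** *A dynamic program is called pure if it is a fixed sequence of additions and minimizations. For large $n$ and $2\le p\le n/2$ we construct $n$ points on a line, with coverage radii, on which every pure dynamic program that solves the $p$-coverage problem for all positive costs makes $\Omega(pn\log(n/p))$ additions. When the number of facilities is unrestricted, we obtain $\Omega(n\log n)$. Hence the bounds $O(n\log n)$ and $O(pn\log n)$ of Van Hoesel and Wagelmans are exactly the best that pure dynamic programming can achieve, the second for $2\le p\le n^{1-\varepsilon}$. The lower bounds need no complexity assumption. They do not apply to algorithms that subtract costs or branch on them.*

OR/MS subject classification: Computational complexity: lower bounds for $(\min,+)$ circuits; Dynamic programming: limits of recursions; Discrete location: coverage on a line

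## 0. Introduction

Van Hoesel and Wagelmans (1991), building on Hassin and Tamir (1991), solve the $p$-coverage problem with $n$ clients on a line in $O(pn\log n)$ time. The relaxed problem, in which any number of facilities may be opened, takes $O(n\log n)$ time, and both logarithms disappear when all radii are equal. Chen and Wang (2014) later obtained subquadratic algorithms. Near-linear time now follows from Chi and Lian (2026), who find a shortest path with a prescribed number of arcs in a Monge graph in $O(n\log n)$ steps and arc evaluations. These methods take differences of costs and let comparisons decide what is computed next.

In this paper we ask how far the 1991 bounds can be improved by a better recursion alone. The standard model for this question is the $(\min,+)$ circuit, or pure dynamic program (Jerrum and Snir, 1982; Jukna, 2015), which we describe in Section 1. In Section 2 we show that the relaxed problem requires $\Omega(n\log n)$ additions. Section 3 contains the main result, a bound of $\Omega(pn\log(n/p))$ for $2\le p\le n/2$. In Section 4 we give pure programs that attain the 1991 bounds, including those for equal radii. Thus, in this model and for $2\le p\le n^{1-\varepsilon}$, the limit on the number of facilities costs a factor $p$, unequal radii cost a factor $\log n$, and the two factors multiply. Section 5 discusses what remains open.

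We know of no earlier superlinear bound for these problems in this model. The closest results are those of Jerrum and Snir on iterated matrix products, and of Jukna and Schnitger (2016), who prove the Bellman–Ford recursion optimal in the weaker model of branching programs. There every arc has its own cost variable, whereas our $\Theta(n^2)$ arc costs are sums of only $2n$ variables. Kluk and Nederlof (2026) give exponential bounds for pure programs on graphs of given pathwidth.

We take from Jerrum and Snir the method of exchanging parts of parse trees and charging their nodes to instructions. The bit-reversal point set is a familiar source of logarithmic lower bounds (Wilber, 1989), and the count in Lemma 3 is in the spirit of Chazelle's (1990) argument for dominance sums.

## 1. Problem description

A *layout* consists of points $v_1<\dots<v_n$ and radii $r_1,\dots,r_n$. Every point is both a client and a potential site. A facility at $v_j$ covers client $i$ if $|v_i-v_j|\le r_i$. Let $U(S)$ be the set of clients not covered by a set $S$ of facilities. Given setup costs $c_j>0$ and penalties $b_i>0$, we want to compute

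$$\min_{|S|\le p}\Big\{\sum_{j\in S}c_j+\sum_{i\in U(S)}b_i\Big\}.\tag{1}$$

In the *relaxed problem* every $S$ is feasible.

A *pure program* is a sequence of instructions, each taking the sum or the minimum of two operands. An operand is a cost $c_j$ or $b_i$, a real constant, or an earlier result. The program may depend in any way on the layout and on $p$, but its last result must equal (1) for all positive costs.

An addition is *essential* if a setup cost is among the inputs from which its result is built. Our lower bounds count only essential additions, so all sums of penalties may be regarded as free. Logarithms have base 2.

We may assume that all constants are 0: multiply the costs by $\lambda$, divide the result by $\lambda$, and let $\lambda\to\infty$. By continuity, the program is also correct for non-negative costs.

It is convenient to work with *interval instances*. These have sites $1,\dots,N$ and $K$ clients, each client being an interval of sites, namely those that cover it. Such an instance can be embedded in a layout with any number $n\ge N+K$ of points. Put points at $1,\dots,N$. For a client consisting of $L$ sites, put a point with radius $L/2$ to the right of its midpoint, using distinct displacements in $(0,1/4)$. Put the remaining points anywhere else.

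In a program for this layout, substitute 0 for all penalties except those of the $K$ clients. Substitute the sum of these $K$ penalties for all setup costs except those of the $N$ sites. Since opening nothing costs exactly this sum, the resulting program solves the interval instance. No essential addition has been created.

In all our instances the sites are divided into at least $p$ *blocks* of consecutive sites, and every block is itself a client. For the relaxed problem, we let $p$ denote the number of blocks. A set of sites is *regular* if it consists of $p$ sites in distinct blocks.

We define *derivations* recursively. The derivation of a cost or a constant is a single leaf. A derivation of a minimum is a derivation of either operand. A derivation of an addition $g$ is a node labelled $g$ whose two subtrees are derivations of the operands. From now on we consider derivations of the last result. That result is the minimum, over these trees, of the sum of the leaves.

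A derivation *opens* site $j$ if it has a leaf $c_j$, and *pays* client $i$ if it has a leaf $b_i$. It is *exact* for $S$ if its non-constant leaves are the $c_j$, $j\in S$, and the $b_i$, $i\in U(S)$, each occurring once. A correct program may also have derivations that pay covered clients.

A *use* of an addition $g$ is an exact derivation of a regular set, together with a marked node labelled $g$. This node splits the tree into three *parts*: its two subtrees and the (possibly empty) remainder. Given two uses $T,T'$ of $g$, we can replace one part of $T$ by the corresponding part of $T'$. The result is again a derivation, which we call a *hybrid*.

**Lemma 1** (a) Every regular set has an exact derivation.

(b) A hybrid opens a regular set $S$, with one leaf for each site, and pays every client in $U(S)$. In particular, a client covered in both uses is covered in the hybrid.

**Proof** Take any derivation, set the costs at its leaves to 0, and set all other costs to 1. The optimum is then 0. Hence

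(∗) every derivation opens all sites of some feasible set $S_0$ and pays all of $U(S_0)$.

(a) Let $S$ be regular and $M=|S|+|U(S)|$. Give the $M$ costs incurred by $S$ the value 1, and all others the value $M+1$. An optimal derivation has at most $M$ non-constant leaves, all among those $M$ costs. The set in (∗) therefore satisfies $S_0\subseteq S$ and $U(S_0)\subseteq U(S)$. The block clients force $S_0=S$, so the derivation is exact.

(b) Let there be $B$ blocks. By (∗), every derivation has, for each block, at least one leaf that opens a site of the block or pays the block client. It also has at least $B-p$ leaves that pay block clients. Both $T$ and $T'$ attain all these bounds with equality. The hybrid and the complementary hybrid together have the same leaves as $T$ and $T'$, so they attain equality too. The hybrid thus has exactly $p$ site leaves, in distinct blocks, and does not pay the clients of those blocks. Its set $S_0$ must then contain all $p$ sites. □

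**Lemma 2** For every addition $g$ there are a partition of the blocks into *classes* $A_1,A_2,A_3$ and numbers $d_1,d_2,d_3$ such that, in every use of $g$, part $i$ opens exactly $d_i$ sites, all in blocks of $A_i$.

**Proof** If a block were opened in part $i$ of one use and in a different part of another, some hybrid would have two site leaves in that block. If part $i$ opened different numbers of sites in two uses, some hybrid would not open $p$ sites. Both contradict Lemma 1. Blocks that are opened in no use are assigned arbitrarily. □

## 2. A lower bound for the relaxed coverage problem

Let $h\ge2^{10}$ be a power of two and put $H=16h$. Let $\Pi\subseteq\{0,\dots,h-1\}^2$ consist of the $h$ pairs $(\xi,\eta)$ in which $\eta$ is obtained by reversing the $\log h$ binary digits of $\xi$.

A product of two aligned dyadic intervals of lengths $2^i$ and $h/2^i$ contains a point of $\Pi$, because the two intervals prescribe complementary digits of $\xi$. Every integer interval contains an aligned dyadic interval of more than a quarter of its length. Hence, for intervals $I,J\subseteq\{0,\dots,h-1\}$,

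$$|I|\,|J|\ge H\quad\text{implies}\quad(I\times J)\cap\Pi\ne\emptyset.\tag{2}$$

From now on each block has $4h$ sites, with *offsets* $0,\dots,4h-1$. Offsets $2a$ and $2a+1$ form *track* $a$. The track is *low* if $a<h$ and *high* otherwise.

A *junction* between blocks $\beta$ and $\beta+1$ is a family of $h$ clients, one for each $(\xi,\eta)\in\Pi$. This client extends from the first site of track $h-\xi$ in block $\beta$ to the last site of track $h+\eta-1$ in block $\beta+1$.

Suppose each of the two blocks holds one facility. If both are low or both are high, the entire junction is covered. If they lie on tracks $h-1-x$ and $h+y$ respectively, where $0\le x,y<h$, we say that the junction is in *state* $(x,y)$. Its uncovered clients are then

$$D(x,y)=\{(\xi,\eta)\in\Pi:\ \xi\le x,\ \eta\le y\}.$$

A *probe* is an integer triple $(x,y,s)$ with $h/2\le x,y<h$ and $5\le s<\log h$. There are at least $(h^2\log h)/8$ probes. For each of them we use (2) to fix a point

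$$k(x,y,s)\in\Pi\cap\big((x-2^s,x]\times(y-H/2^s,y]\big)\subseteq D(x,y).$$

Call a set $R$ of states *thin* if it has no two members $(x,y),(x',y')$ with $x<x'$, $y>y'$ and $(x'-x)(y-y')\ge H$.

**Lemma 3** Let $R$ be thin, and suppose that $Q\subseteq D(x,y)$ for every $(x,y)\in R$. Then at most $256h$ probes satisfy $(x,y)\in R$ and $k(x,y,s)\in Q$.

**Proof** Assume that there is such a probe. Let $\xi^*$ and $\eta^*$ be the largest first and second coordinates in $Q$. For each such probe, the positive integers $\delta=x-\xi^*+1$ and $\delta'=y-\eta^*+1$ satisfy

$$\delta\le2^s\le H/\delta'.$$

Thus $\delta\delta'\le H$. For given $(x,y)$, the number of possible $s$ is at most $1+\log(H/(\delta\delta'))\le2\sqrt{H/(\delta\delta')}$.

Let $\Delta$ and $\Delta'$ be the largest values of $\delta$ and $\delta'$ among these probes, and suppose that $\Delta\Delta'>4H$. A probe with $\delta=\Delta$ then has $\delta'<\Delta'/4$, and one with $\delta'=\Delta'$ has $\delta<\Delta/4$. Their states contradict thinness, since $\frac9{16}\Delta\Delta'>H$. So $\Delta\Delta'\le4H$, and the number of probes is at most

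$$\sum_{\delta\le\Delta}\ \sum_{\delta'\le\Delta'}2\sqrt{H/(\delta\delta')}\ \le\ 8\sqrt{H\Delta\Delta'}\ \le\ 16H.\qquad□$$

**Lemma 4** If the two blocks of a junction lie in different classes of $g$, then the states of that junction that occur in uses of $g$ form a thin set.

**Proof** Suppose that $(x,y)$ and $(x',y')$ violate thinness. By (2), the junction has a client in $(x,x']\times(y',y]$. This client is covered in both uses. But some hybrid has state $(x',y)$ and leaves it uncovered, contrary to Lemma 1. □

**Theorem 1** For every $n\ge2^{15}$ there is a layout of $n$ points on which every pure program for the relaxed problem has $\Omega(n\log n)$ essential additions.

**Proof** Take $p\ge2$ blocks, their block clients, and a junction between blocks 1 and 2. The argument applies both with and without the restriction $|S|\le p$. For each state, fix an exact derivation of a regular set with that state.

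Given a probe $(x,y,s)$, consider three leaves of the derivation for $(x,y)$: the sites in blocks 1 and 2, and the client $k(x,y,s)$. Some node has these leaves in three different parts. Charge the probe to the addition at this node, which is essential.

Fix an addition $g$ that receives a charge, and number its parts so that blocks 1 and 2 lie in $A_1$ and $A_2$. Let $T,T'$ be uses that produce charges to $g$, and let $Q,Q'$ be the sets of junction clients paid in their third parts. Replacing the third part of $T$ by that of $T'$ does not change the state. The clients in $Q$ must still be paid, and the first two parts of $T$ do not pay them. So $Q\subseteq Q'$, and by symmetry $Q=Q'$.

By Lemmas 3 and 4, $g$ receives at most $256h$ charges. The number of essential additions is therefore at least

$$(h\log h)/2048.\tag{3}$$

The instance needs $4ph+p+h\le16ph$ points. Take $p=2$ and the largest power of two $h$ with $32h\le n$. □

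## 3. A lower bound for the *p*-coverage problem

We now place $\Theta(p)$ junctions in a row. Informally, we show that the work of Section 2 must be repeated at each junction for $\Theta(p)$ different numbers of facilities to its left. The difficulty is that a program need not proceed from left to right, so the classes of an addition can be arbitrary sets of blocks. We use random solutions for which an addition is unlikely to be useful if its classes change often along the line. If the classes change rarely, the three numbers $d_i$ are unlikely to be right.

Assume $p\ge16$, and let $m$ be the power of two with $4m\le p<8m$. There are $4m$ *main* blocks, followed by $p-3m$ *reserve* blocks. For $u=1,\dots,m$, blocks $4u-3,\dots,4u$ form *cell* $u$. The first and last blocks of a cell are its *anchors*. The clients are

- all intervals of $4h$ or $8h$ consecutive sites (these include the blocks), and
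- a junction between blocks $4t$ and $4t+1$ for each integer $t\in(m/4,m/2]$.

There are at most $5ph$ sites and $11ph$ clients, so $16ph$ points suffice.

We make three independent random choices $\sigma$, $z$ and $\omega$. First, $\sigma$ designates one of the two middle blocks of every cell as its *default* block, uniformly and independently. The other middle block is the *spare*.

Second, we choose $z\in\{0,1\}^m$. For each $j\ge0$ with $2^{2j+1}\le m$, divide the cells into $2^j$ consecutive segments of equal length. Within each segment, the cells whose index is an odd multiple of $2^j$ form a *group of level $j$*. Such a group has $m/2^{2j+1}$ cells, and different groups are disjoint. The only group of level 0 consists of all odd cells.

For each group independently, draw $\theta$ uniformly from $[0,1]$, and then set each of its $z_u$ to 1 independently with probability $\theta$. Cells in no group get $z_u=0$. Since $\int_0^1\binom\nu i\theta^i(1-\theta)^{\nu-i}d\theta=1/(\nu+1)$,

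$$\text{the sum of the }z_u\text{ over any }\nu\text{ cells of one group is uniform on }\{0,\dots,\nu\}.\tag{4}$$

The *pattern* determined by $(\sigma,z)$ is the following set of $p$ *occupied* blocks: all anchors, all default blocks, the spare of each cell with $z_u=1$, and the first $p-3m-\sum_u z_u$ reserve blocks. The indices of successive occupied main blocks differ by 1 or 2.

Third, $\omega$ assigns an independent fair bit $\omega_\beta$ to each main block. For a junction index $t$ and a state $(x,y)$, the *test* $S(t,x,y)$ opens one site in each occupied block $\beta$, at offset

$$\begin{cases}2(h-1-x)+\omega_\beta&\text{if }\beta\le4t,\\ 2(h+y)+\omega_\beta&\text{if }4t<\beta\le4m,\\ 0&\text{if }\beta>4m.\end{cases}$$

Every test is regular. It puts junction $t$ in state $(x,y)$ and covers all other junctions completely.

For the next three lemmas we fix an addition $g$. A *break* of a pattern is a pair of successive occupied main blocks in different classes. Cell $u$ is *plain* if its four blocks, and the first block of cell $u+1$ when $u<m$, lie in one class. Otherwise it is *mixed*. Let $\mu$ be the number of mixed cells. The plain cells form at most $\mu+1$ runs of consecutive cells, each run lying within one class.

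**Lemma 5** Consider two uses of $g$ by tests with the same pattern. Let $\beta<\beta'$ form a break, and let the tests have offsets $(o_1,o_1')$ and $(o_2,o_2')$ in these blocks. Then $\max\{o_1,o_1'\}\ge\min\{o_2,o_2'\}$.

**Proof** Suppose not, and put $o=\max\{o_1,o_1'\}$. The interval from offset $o+1$ of $\beta$ to offset $o$ of $\beta'$ has $4h$ or $8h$ sites, so it is a client. The first test covers it in $\beta'$ and the second in $\beta$. Some hybrid has offsets $(o_1,o_2')$ in these blocks and no site between them. It leaves the client uncovered, contrary to Lemma 1. □

**Lemma 6** There is a function $\phi(\sigma)$ with the following properties. For all fixed $\sigma,z,t,x,y$, the probability over $\omega$ that $S(t,x,y)$ has a use of $g$ is at most $\phi(\sigma)$. Moreover $\mathbb E\,\phi(\sigma)\le2\rho^\mu$, where $\rho=(2+\sqrt3)/4<1$.

**Proof** Let $V(\sigma)$ count the cells whose anchors and default block, together with the first block of the next cell if there is one, do not lie in one class. For every $z$, the pattern has at least $V(\sigma)$ breaks. Discard $(4t,4t+1)$ if it is a break, and keep alternate ones among the others. This leaves at least $(V(\sigma)-1)/2$ disjoint breaks, each with its two sites on the same track.

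At each of these breaks, Lemma 5 shows that the bit pairs $(0,0)$ and $(1,1)$ cannot both occur among the $\omega$ for which the test has a use of $g$. So we may take $\phi(\sigma)=(3/4)^{(V(\sigma)-1)/2}$.

Each mixed cell contributes to $V(\sigma)$ for at least one of its two choices of default block, and these choices are independent. Hence $\mathbb E\,(3/4)^{V(\sigma)/2}\le\big(\frac12+\frac12\sqrt{3/4}\big)^\mu=\rho^\mu$. □

We say that a pattern *fits* $g$ if it has exactly $d_i$ blocks in $A_i$ for $i=1,2,3$. By Lemma 2, only tests with a fitting pattern can have a use of $g$.

**Lemma 7** Suppose that two classes of $g$ contain at least $m/8$ anchors each, and that the third contains $\ell$ anchors. For every $\sigma$, the probability over $z$ that the pattern fits $g$ is

$$O\Big(\frac{(\mu+1)^5}{m(\ell+1)}\Big).$$

**Proof** Let $N_i$ be the sum of the $z_u$ over the cells whose spare lies in $A_i$. Each of the $m+1$ possible values of $\sum_u z_u$ determines the occupied reserve blocks, and fitting then prescribes $(N_1,N_2,N_3)$. It therefore suffices to show that each prescribed triple has probability $O((\mu+1)^5/(m^2(\ell+1)))$.

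Let $\nu$ be the number of odd cells whose spare lies in the third class. That class contains at least $\ell/2-\mu$ plain cells, in at most $\mu+1$ runs. So $2\nu\ge\ell/2-2\mu-1$, which gives

$$\ell+1\le4(\nu+1)(\mu+1).\tag{5}$$

Choose $j$ with $64(\mu+1)\le2^j<128(\mu+1)$, and put $\gamma=m/2^{2j+1}$. Suppose first that $\gamma\ge1$, so that $\mu\le m/32$. Each of the two large classes meets at least $m/16$ cells, and so contains at least $m/32$ plain cells. It therefore contains a run of at least $m/(32(\mu+1))\ge2m/2^j$ cells. This run includes a whole segment of length $m/2^j$, and hence a group of level $j$, which has $\gamma$ cells. Call the two groups so obtained $G'$ and $G''$.

Reveal $z$ first outside the odd cells, $G'$ and $G''$. Then reveal these three groups in that order. The odd cells complete the count of the third class, and $G'$ and $G''$ each complete the count of their own class. By (4), all three counts take their prescribed values with probability at most

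$$\frac1{(\nu+1)\gamma^2}.$$

If $\gamma<1$, the same bound follows by revealing the odd cells last and considering the third class alone. Now use (5) and $1/\gamma=O((\mu+1)^2/m)$. □

**Theorem 2** For all $n\ge2^{16}$ and $2\le p\le n/2$ there is a layout of $n$ points on which every pure program for the $p$-coverage problem has $\Omega(pn\log(n/p))$ essential additions. The implied constant is absolute.

**Proof** Assume first that $p\le n/2^{14}$, and let $h$ be the largest power of two with $16ph\le n$. Then $h\ge2^{10}$ and $h>n/(32p)$, so it suffices to prove a bound of $\Omega(p^2h\log h)$. For $p<16$ this is (3). For $p\ge16$ we use the instance above and fix an exact derivation of every test.

An *item* consists of integers $\tau,t\in(m/4,m/2]$ and a probe $(x,y,s)$. There are $\Omega(m^2h^2\log h)$ items. For each outcome of $(\sigma,z,\omega)$ we charge every item as follows.

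In the derivation of $S(t,x,y)$, find the leaf that pays the client $k=k(x,y,s)$ of junction $t$. Let the *weight* of a part be the number of anchors in which it opens a site. The total weight is $2m$. Start at the parent of the leaf. At the current node, let $\ell_3$ be the weight of the part containing the leaf, and let $\ell_2\le\ell_1$ be the other two weights. Stop if $\ell_2+\ell_3\ge\tau$. Otherwise move to the adjacent node in the part of weight $\ell_1$. This node is internal, because $\ell_1>2m-\tau\ge2$.

The walk moves away from the leaf and preserves $\ell_3<\tau$. It therefore stops at a node with

$$\ell_3<\tau\le\ell_2+\ell_3,\qquad\ell_1\ge3m/4,\qquad\max\{\ell_2,\ell_3\}\ge m/8.\tag{6}$$

Charge the item to the pair formed by the addition $g$ at this node and the index of the part containing the leaf. At least two parts open sites, so $g$ is essential.

Fix a pair that is charged in some outcome, and number its parts and classes as in (6). All anchors are occupied in every test, so $\ell_i$ is the number of anchors in $A_i$ and does not depend on the item. We establish three claims.

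*(i) Over all outcomes, the charged items have at most $\ell_2$ values of $\tau$.* This is immediate from (6).

*(ii) Over all outcomes, they have at most $\ell_3+1$ values of $t$.* At most $\ell_3$ values of $t$ have one of the anchors $4t,4t+1$ in $A_3$. Suppose that a charged item, with use $T$ and client $k$, has neither anchor in $A_3$. Let $T'$ be the use belonging to any other charged item, and replace part 3 of $T$ by that of $T'$.

The state of junction $t$ is unchanged, so the hybrid pays $k$. Parts 1 and 2 of $T$ do not pay $k$, so $T'$ does. Since a test covers all junctions but its own, $T'$ has the same value of $t$. This proves (ii).

*(iii) For fixed $\sigma,z,t$, at most $256h$ probes occur in charged items as $\tau$ and $\omega$ vary.* The uses concerned all have the same pattern. Let $R$ be the set of their states. By Lemma 5, a break among blocks $1,\dots,4t$ makes $x$ constant on $R$. Likewise, a break among blocks $4t+1,\dots,4m$ makes $y$ constant. In either case $R$ is thin. By (6) there is at least one break. The only other possibility is the break $(4t,4t+1)$, and then $R$ is thin by Lemma 4.

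Next we show that replacing part 3 of one of these uses by that of another preserves the state. If block $4t$ is not in $A_3$, its site is untouched. Suppose it is in $A_3$. There are $2t>m/2>\ell_3$ anchors among blocks $1,\dots,4t$, so one of them is outside $A_3$. These blocks then contain a break, and $x$ is constant on $R$. The same reasoning applies to $y$, since $2(m-t)>\ell_3$.

As in the proof of Theorem 1, it follows that part 3 pays the same set $Q$ of clients of junction $t$ in all these uses. By exactness, $Q\subseteq D(x,y)$ for all $(x,y)\in R$. Every charged probe has $k(x,y,s)\in Q$, so Lemma 3 gives (iii).

Now fix $\sigma$ and $z$. If the pattern does not fit $g$, nothing is charged to the pair. If it fits, claims (i)–(iii) leave at most $256h\,\ell_2(\ell_3+1)$ candidate items. By Lemma 6, each is charged with probability at most $\phi(\sigma)$ over $\omega$.

Put $\ell=\min\{\ell_2,\ell_3\}$. We average over $z$ by Lemma 7, and then over $\sigma$ by Lemma 6. The expected number of items charged to the pair is

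$$O\Big(h\cdot\frac{\ell_2(\ell_3+1)}{m(\ell+1)}\cdot(\mu+1)^5\rho^\mu\Big)=O(h),$$

because $\ell_2(\ell_3+1)\le(2m+1)(\ell+1)$ and $(\mu+1)^5\rho^\mu$ is bounded by an absolute constant. Each addition belongs to three pairs, and every item is charged in every outcome. So there are $\Omega(m^2h\log h)$ essential additions, as required.

Finally, let $n/2^{14}<p\le n/2$. Put $p'=\lfloor n/2^{15}\rfloor\ge2$ and $n'=n-(p-p')\ge n/2$. Take the layout already constructed for $n'$ and $p'$. Add $p-p'$ distant points, each of which covers only itself and is covered only by itself.

In a program for this layout, substitute 0 for each new setup cost and the sum of the old penalties for each new penalty. It is then optimal to open all the new points, so the program solves the old instance with bound $p'$. It therefore has $\Omega(p'n')=\Omega(n^2)$ essential additions. Since $p\log(n/p)\le n$, the theorem follows. □

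## 4. Matching upper bounds and a special case

The algorithms of Van Hoesel and Wagelmans are not pure. However, standard data structures give pure programs with the same bounds.

**Theorem 3** On every layout, the relaxed problem and the $p$-coverage problem have pure programs with $O(n\log n)$ and $O(pn\log n)$ instructions, respectively. If all radii are equal, $O(n)$ and $O(pn)$ instructions suffice.

**Proof** Let $f(i)$ and $l(i)$ be the indices of the first and last sites covering client $i$. For $0\le j<j'\le n+1$, let $W(j,j')$ be the sum of the $b_i$ with $j<f(i)$ and $l(i)<j'$. Put $c_{n+1}=0$, $F_q(0)=0$ for all $q$, and $F_0(j)=\infty$ for $j>0$. Then (1) equals $F_{p+1}(n+1)$, where

$$F_q(j')=c_{j'}+\min_{j<j'}\{F_{q-1}(j)+W(j,j')\}.\tag{7}$$

For fixed $q$ we use an array whose entries are initially $\infty$. For $j'=1,\dots,n+1$, first set entry $j'-1$ to $F_{q-1}(j'-1)$. Then, for each client with $l(i)=j'-1$, add $b_i$ to entries $0,\dots,f(i)-1$. The minimum of the array is now the minimum in (7).

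Store the array at the leaves of a balanced binary tree. Each node has a tag, initially 0, and a value. The value is the tag plus the smaller value of the children, or the tag plus the stored entry at a leaf. To add $b_i$ to a prefix, add it to the tags of the $O(\log n)$ maximal subtrees within that prefix. An entry that has not yet been set is never affected by a tag.

Each operation requires recomputing $O(\log n)$ values, and the root holds the minimum. The layout alone determines which nodes are touched and which values are infinite, so instructions involving $\infty$ can be eliminated. This gives $O(n\log n)$ instructions for each $q$. For the relaxed problem, drop the index $q$ and make a single pass.

If the radii are equal, $f$ and $l$ are non-decreasing. Taking the clients in order, each prefix contains the previous one, so it can be replaced by its minimum. The other entries set so far form a window whose ends move only to the right. Keep the window as an older piece, with all its suffix minima, and a newer piece, with its running minimum. When the older piece is exhausted, the newer one replaces it and its suffix minima are computed. Each entry and each client then accounts for $O(1)$ instructions per pass. □

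## 5. Concluding remarks

In the worst case, the shortest pure program has $\Theta(n\log n)$ instructions for the relaxed coverage problem. For the $p$-coverage problem it has $\Theta(pn\log n)$ instructions whenever $2\le p\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed. In this range, any asymptotic improvement on the bounds of Van Hoesel and Wagelmans must use other operations or branch on the costs. This remains true after unlimited preprocessing of the points and radii, and with all sums of penalties supplied free.

For $p=n^{1-o(1)}$ with $p\le n/2$, our bounds differ by a factor $\log n/\log(n/p)$, and we have not closed this gap. In particular, we do not know whether $O(n^2)$ instructions suffice for $p=n/2$.
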